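\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defined}[theorem]{Definition}
\newenvironment{definition}{\begin{defined}\rm}{\end{defined}}
\newtheorem{exa}[theorem]{Example}
\newenvironment{example}{\begin{exa}\rm}{\end{exa}}
\newtheorem{claim}{Claim}

\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ran}{\operatorname{ran}}

\title{Best Responses Suffice for Approximate Rationalizability in Bounded Borel Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an infinite game the iterated elimination of never best responses can depend on the order of elimination, and it can remove all strategies. The existence of best responses is known to cure the first defect. The standard cure for the second is to assume compact strategy sets and continuous payoffs.

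We show that, up to an arbitrarily small tolerance, the existence of best responses cures the second defect as well. Consider a game with finitely many players, Polish strategy spaces and bounded Borel payoffs, in which beliefs are arbitrary, possibly correlated, Borel probability measures. Suppose that all players, except possibly one, have a best response to every belief. Then for each $\eps>0$ the transfinite elimination of never $\eps$-best responses has a unique outcome, and this outcome is non-empty. No compactness or continuity is assumed, and such games need not have even approximate correlated equilibria.

The result fails for $\eps=0$, for independent beliefs, for non-separable strategy spaces, and when two players may lack best responses.
\end{abstract}

\section{Introduction}

The rationalizable strategies of Bernheim \cite{Ber84} and Pearce \cite{Pea84} are those that remain when the strategies that are never best responses (NBR) are removed again and again. For this procedure to yield a prediction two things are needed. Its outcome should not depend on the order of the removals, and it should not be empty. Both hold for finite games and both can fail for infinite ones.

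Apt \cite{Apt05} analyzed the first requirement. He compared three reduction relations, in which a better response is sought respectively in the initial, the current and the reduced game. Their transfinite iterations differ in general, but they all yield the same outcome when best responses to beliefs exist. This assumption refers only to the players' decision problems and not to a topology. Order independence was studied further in \cite{Apt07} and \cite{LQQ20}.

For the second requirement \cite{Apt05} relies on much stronger assumptions: the game is finite, or it is compact with continuous payoffs as in \cite{Ber84}, or it has a Nash equilibrium. Compactness and continuity are also the assumptions under which \cite{DS02} obtain a non-empty outcome for strict dominance. It is natural to ask whether the existence of best responses alone would do.

Taken literally, it would not. Let each of two players name a natural number, and receive 1 if it is the successor of the opponent's number and 0 otherwise. Best responses exist, and yet the strategies $0,1,2,\ldots$ are eliminated one after another. However, this elimination rests on arbitrarily small gains, since against a sufficiently diffuse belief no strategy earns much. We prove that this is so in general.

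Call a strategy an $\eps$-best response to a belief if no other strategy earns more than $\eps$ above it. Our main result, Theorem \ref{thm:main}, implies the following.

\begin{quote}
\emph{Consider a game with finitely many players, Polish strategy spaces and bounded Borel payoffs. Suppose that all players, except possibly one, have a best response to every Borel probability measure on the joint strategies of their opponents. Then for each $\eps>0$ all maximal iterated eliminations of never $\eps$-best responses to such beliefs yield the same outcome, in which every player has a strategy.}
\end{quote}

Uniqueness of the outcome is an easy adaptation of the arguments of \cite{Apt05}. The substance lies in the non-emptiness. We also prove a local form of it: every non-degenerate part of the game that is closed under $\eps$-best responses contains surviving strategies. Examples show that the theorem fails
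\begin{itemize}
\item if two players may lack best responses,
\item if $\eps=0$,
\item if beliefs have to be independent across the opponents,
\item if the strategy spaces are complete metric spaces that need not be separable.
\end{itemize}

The usual ways of proving non-emptiness are not available here. There is no compactness that would carry the elimination through the limit stages. Nor can we exhibit an equilibrium. Equilibria are known to exist in various classes of discontinuous games, see, e.g., \cite{Ren99}, and approximate correlated equilibria exist when no-regret learning is possible, see \cite{DDFG24}. But some games covered by our theorem have no approximate correlated equilibrium. If finitely additive probabilities are allowed, every bounded game has an equilibrium, see \cite{KPS26}. We keep all beliefs countably additive.

The proof has two parts. First, best responses allow a player to secure a payoff against countably many beliefs at once. That attainment of suprema can replace compactness in a minimax theorem is an idea of Simons \cite{Sim72}, and we prove the version that we need. The second and main part passes from countable families of beliefs to the whole elimination, which can have uncountable length. The natural tool is the boundedness theorem for analytic well-founded relations. It does not apply directly, because the best response relation of a Borel game can be complete coanalytic, see \cite{Zob26}. We therefore extract from the elimination an analytic part that can still be iterated through all countable ordinals. Descriptive set theory was used before in \cite{Ari10} and \cite{Zob26}, to study the complexity of the set of rationalizable strategies and its epistemic characterization.

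\section{Preliminaries}

Let $H:=(T_1,\ldots,T_n,p_1,\ldots,p_n)$ be a strategic game with $n\geq 2$ players, where $T_i$ is the non-empty set of strategies of player $i$ and $p_i$ is his payoff function. The subscript $-i$ refers to the opponents of $i$, so $T_{-i}:=\prod_{j\neq i}T_j$. A \df{restriction} of $H$ is a sequence $G:=(S_1,\ldots,S_n)$ with $S_i\subseteq T_i$. It is \df{non-degenerate} if no $S_i$ is empty and \df{empty} if all are. Inclusions and intersections of restrictions are taken componentwise.

We call $H$ a \df{bounded Borel game} if each $T_i$ is a Polish (i.e., separable and completely metrizable) space and each $p_i$ is a bounded Borel function. After a common rescaling we can assume that all payoffs lie in $[0,1]$. Unless stated otherwise, $H$ is such a game.

For a Polish space $Y$ we write $\Delta Y$ for the Polish space of Borel probability measures on $Y$. A \df{mixed strategy} of player $i$ is an element of $\Delta T_i$, and a \df{belief} of player $i$ is an element of $\Delta T_{-i}$. A belief is a \df{belief in} $G$ if it gives probability 1 to some Borel subset of $S_{-i}$. So no measurability is demanded of restrictions, and the monotonicity property of \cite{Apt05} holds:
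\begin{description}
\item[A] If $G_1\subseteq G_2$, then each belief in $G_1$ is a belief in $G_2$.
\end{description}

Payoffs are extended to mixed strategies and beliefs by integration. For a belief $\mu$ and a pure or mixed strategy $\sigma_i$ put
\[
V_i(\mu):=\sup_{t_i\in T_i}p_i(t_i,\mu),\qquad r_i(\sigma_i,\mu):=V_i(\mu)-p_i(\sigma_i,\mu).
\]
We call $\sigma_i$ an $\eps$-\df{best response} to $\mu$ if $r_i(\sigma_i,\mu)\leq\eps$. A \df{best response} is a pure $0$-best response. If $d(\mu,\mu'):=\sup_E|\mu(E)-\mu'(E)|$ is the total variation distance, then
\begin{equation}\label{eq:tv}
|V_i(\mu)-V_i(\mu')|\leq d(\mu,\mu'),\qquad |r_i(s_i,\mu)-r_i(s_i,\mu')|\leq 2d(\mu,\mu').
\end{equation}

A subset of a Polish space is \df{analytic} if it is a projection of a Borel subset of a product of Polish spaces. Analytic sets are closed under countable unions, countable intersections, and images and preimages by Borel maps. Expected payoffs are Borel functions of the mixed strategies. For these facts see \cite[14.4, 17.25]{Kec95}. We also use three classical theorems.

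\begin{description}
\item[Selection Theorem] (\cite[18.1, 21.10]{Kec95}). Let $Y,Y'$ be Polish spaces and let $E\subseteq Y\times Y'$ be a Borel set that projects onto $Y$. Then $E$ contains the graph of a function from $Y$ to $Y'$ that is measurable for the completion of every measure in $\Delta Y$.

\item[Boundedness Theorem] (\cite[31.1]{Kec95}). Let $\prec$ be a well-founded analytic relation on a Polish space, and let $\mathrm{rank}(u'):=\sup\{\mathrm{rank}(u)+1\mid u\prec u'\}$. Then all ranks are bounded by a single countable ordinal.

\item[Variational Principle] (\cite{Eke74}). Let $\Phi$ be a non-negative continuous function on a non-empty complete metric space $(L,\rho)$ and let $\delta>0$. Then for some $a\in L$ we have $\Phi(a')\geq\Phi(a)-\delta\rho(a,a')$ for all $a'\in L$.
\end{description}

\section{Reductions with a tolerance}

Fix $\eps\geq0$ and consider restrictions $G:=(S_1,\ldots,S_n)$ and $G':=(S'_1,\ldots,S'_n)$ with $G'\subsetneq G$. We write $G\leadsto_\eps G'$ if for all $i$, all $s_i\in S_i\setminus S'_i$ and all beliefs $\mu$ of player $i$ in $G$ there is $t_i\in T_i$ with
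\[
p_i(t_i,\mu)>p_i(s_i,\mu)+\eps.
\]
In other words, no removed strategy is an $\eps$-best response to a belief in $G$. We write $G\rightarrow_\eps G'$ if $t_i$ can always be found in $S_i$, and $G\Rightarrow_\eps G'$ if it can always be found in $S'_i$. For $\eps=0$ these are the three relations of \cite{Apt05}. Rationalizability with a tolerance is a familiar notion, see, e.g., \cite{DFM06}.

A \df{reduction sequence} for one of these relations is a transfinite sequence $(G_\alpha)_{\alpha\leq\gamma}$ that starts with $H$, applies the relation at the successor stages and takes intersections at the limit stages. It is \df{maximal} if $G_\gamma$ cannot be reduced, and $G_\gamma$ is then its \df{outcome}. Maximal sequences exist, since each step removes a strategy.

\begin{definition}
A restriction $G$ is
\begin{itemize}
\item $\eps$-\df{closed} if each strategy in $G$ is an $\eps$-best response to some belief in $G$,
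\item $\eps$-\df{absorbing} if it is non-degenerate and contains every pure $\eps$-best response to every belief in $G$. \HB
\end{itemize}
\end{definition}

The second notion is the approximate version of a set closed under rational behaviour of \cite{BW91}. The game $H$ itself is $\eps$-absorbing.

\begin{theorem}[Order Independence]\label{thm:order}
Let $H$ be a bounded Borel game and $\eps>0$. The relations $\leadsto_\eps$, $\rightarrow_\eps$ and $\Rightarrow_\eps$ have the same maximal sequences. All of them have the same outcome $R_\eps$, which is the largest $\eps$-closed restriction.
\end{theorem}

\Proof
Each $\Rightarrow_\eps$ step is a $\rightarrow_\eps$ step, and each $\rightarrow_\eps$ step is a $\leadsto_\eps$ step. Conversely, let $G$ be reached from $H$ by a $\leadsto_\eps$ sequence and let $G\leadsto_\eps G'$. Take a strategy $s_i$ removed in this last step and a belief $\mu$ in $G$. Then $r_i(s_i,\mu)>\eps$, so we can choose $t_i\in T_i$ with
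\[
r_i(t_i,\mu)<\min(\eps,\ r_i(s_i,\mu)-\eps).
\]
By property \textbf{A}, $\mu$ is a belief in all earlier restrictions. Since $t_i$ is an $\eps$-best response to it, $t_i$ was not removed earlier and is not removed now. Also $p_i(t_i,\mu)>p_i(s_i,\mu)+\eps$. Hence $G\Rightarrow_\eps G'$, and the first statement follows.

An outcome is $\eps$-closed, since otherwise one more strategy could be removed. By property \textbf{A} and transfinite induction each $\eps$-closed restriction is included in every member of every reduction sequence.
\HB

\bigskip

A tolerance by itself does not prevent the outcome from being empty.

\begin{example}\label{exa:wald}
In Wald's game each of two players names a natural number, and receives 1 if it exceeds the opponent's number and 0 otherwise. Then $V_i(\mu)=1$ for every belief $\mu$. Let $G_k$ be the restriction in which both players have the strategies $k,k+1,\ldots$ The strategy $k$ earns 0 against every belief in $G_k$. So for $\eps<1$ we have $G_k\leadsto_\eps G_{k+1}$, and the empty restriction is reached after $\omega$ steps.
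\HB
\end{example}

In this game a belief with infinite support has no best response. We consider the following property of player $i$.
\begin{description}
\item[B] Each belief $\mu\in\Delta T_{-i}$ has a best response in $T_i$.
\end{description}
In \cite{Apt05} best responses are required to exist in all restrictions. As in \cite{Apt07}, we need them only in the initial game. We can now state the main result.

\begin{theorem}[Non-emptiness]\label{thm:main}
Let $H$ be a bounded Borel game in which all players, except possibly one, have property \textbf{B}, and let $\eps>0$. Then each $\eps$-absorbing restriction includes a non-degenerate $\eps$-closed restriction whose strategy sets are Borel. In particular, $R_\eps$ is non-degenerate.
\end{theorem}

By Example \ref{exa:wald} one cannot exempt two players. The next three sections contain the proof.

\section{Securing a payoff}

Property \textbf{B} is used only in the following lemma. The required mixed strategy is a best response to a randomly perturbed belief, a device that goes back to \cite{Han57}.

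\begin{lemma}[Minimax]\label{lem:minimax}
Suppose that player $i$ has property \textbf{B}. Let $\mu_0,\mu_1,\ldots$ be beliefs of this player and let $w$ be the infimum of $V_i$ over their finite convex combinations. Then for each $c<w$ there is $\sigma_i\in\Delta T_i$ with $p_i(\sigma_i,\mu_k)\geq c$ for all $k$.
\end{lemma}

\Proof
Put $f_k(s_i):=p_i(s_i,\mu_k)-w$. These are Borel functions with values in $[-1,1]$. Let $L$ be the set of non-negative summable sequences. It is complete in the $\ell_1$ metric. For $a\in L$ put
\[
W(a):=\sup_{s_i\in T_i}\sum_k a_kf_k(s_i).
\]
The function $W$ is convex and 1-Lipschitz. By the definition of $w$ it is non-negative on the sequences with finite support, and hence on $L$. The supremum is attained: for $a\neq0$ take a best response to the belief $\sum_k a_k\mu_k/\sum_k a_k$.

Let $\xi$ be a random element of $L$ with independent coordinates, where $\xi_k$ is uniform on $[0,2^{-k}]$. The function $\Phi(a):=\mathbb{E}\,W(a+\xi)$ is non-negative and 1-Lipschitz. By the Variational Principle there is $a\in L$ such that for all $k$ and all $t>0$
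\begin{equation}\label{eq:ek}
\Phi(a+te_k)-\Phi(a)\geq-(w-c)\,t,
\end{equation}
where $e_k$ is the $k$th unit vector.

The set of pairs $(\xi,s_i)$ with $\sum_k(a_k+\xi_k)f_k(s_i)=W(a+\xi)$ is Borel. So the Selection Theorem provides a measurable choice $b(\xi)$ of a maximizer. Let $\sigma_i$ be the distribution of $b(\xi)$.

Fix $k$. For all $t\geq-\xi_k$ we have
\[
W(a+\xi+te_k)\geq W(a+\xi)+t\,f_k(b(\xi)).
\]
A convex function of one variable is differentiable outside a countable set. Hence, by Fubini's theorem, the left-hand side is almost surely differentiable at $t=0$, and by the above inequality its derivative is then $f_k(b(\xi))$. The difference quotients are bounded by 1 in absolute value. So dominated convergence and (\ref{eq:ek}) give
\[
p_i(\sigma_i,\mu_k)-w=\mathbb{E}\,f_k(b(\xi))=\lim_{t\downarrow0}\frac{\Phi(a+te_k)-\Phi(a)}{t}\geq c-w.
\]
\HB

\section{Self-justifying sets of joint mixed strategies}

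In this section and the next we assume that the players in $I:=\{1,\ldots,n-1\}$ have property \textbf{B}. Let $M:=\Delta T_1\times\cdots\times\Delta T_n$. For $\tau\in M$ we identify $\tau_{-i}$ with the product measure on $T_{-i}$. Given $Z\subseteq M$, a $Z$-\df{belief} of player $i$ is a finite convex combination of beliefs $\tau_{-i}$ with $\tau\in Z$.

Fix $\eta>0$. Let $J(Z)$ be the set of all $\sigma\in M$ such that
\begin{itemize}
\item for each $i\in I$, $\sigma_i$ is an $\eta$-best response to some $Z$-belief, and
\item $\sigma_n$ is an $\eta$-best response to $\sigma_{-n}$.
\end{itemize}

\begin{lemma}[Self-justification]\label{lem:self}
Let $C\subseteq M$ be a non-empty set with $J(C)\subseteq C$. Then there is a non-empty countable set $Z\subseteq C$ with $Z\subseteq J(Z)$.
\end{lemma}

To know that a strategy is an $\eta$-best response we need an upper bound on $V_i$, and this is not an analytic condition. So we shall work only with analytic sets on which an upper bound holds throughout. We arrange matters so that the best bound obtainable in this way is nearly as large as possible. The bound then remains available after one more round of responses, and the Minimax Lemma supplies strategies that nearly attain it.

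\bigskip

\Proof
Put $Z_0:=C$ and $Z_{\alpha+1}:=J(Z_\alpha)$, and take intersections at the limit ordinals. The operator $J$ is monotonic, so this sequence decreases to a fixpoint of $J$. Suppose that the fixpoint is non-empty. Each of its elements belongs to $J(Y)$ for a finite subset $Y$ of it. Starting with one element and adding such finite sets for $\omega$ rounds we obtain the desired $Z$.

So assume from now on that some $Z_\alpha$ is empty. We derive a contradiction.

\medskip\noindent
\emph{Rules.}
Let $X:=M^{\NN}$, a Polish space, and let $\ran(x)$ be the set of terms of $x\in X$. A bijection between $\NN\times\NN$ and $\NN$ gives a homeomorphism $(x_m)_{m\in\NN}\mapsto\langle x_m\rangle$ from $X^{\NN}$ onto $X$ with $\ran(\langle x_m\rangle)=\bigcup_m\ran(x_m)$.

For $i\in I$ and $y\in X$ let $w_i(y)$ be the infimum of $V_i$ over the $\ran(y)$-beliefs. For each real $c$ the set $\{y\mid w_i(y)>c\}$ is analytic. Indeed, by (\ref{eq:tv}) it equals
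\[
\bigcup_{q}\ \bigcap_{\lambda}\ \Big\{y\ \Big|\ \exists s_i\in T_i\ \sum_k\lambda_k\,p_i(s_i,y(k)_{-i})>q\Big\},
\]
where $q$ ranges over the rationals above $c$ and $\lambda$ over the rational probability vectors with finite support.

For $Q\subseteq X\times X$ and $A\subseteq M$ put
\[
Q(A):=\{y\mid (x,y)\in Q\mbox{ for some $x$ with }\ran(x)\subseteq A\}.
\]
This set is analytic when $Q$ and $A$ are. The elements of $Q(M)$ are the \df{outputs} of $Q$. We call $Q$ a \df{rule} if it is analytic and, for every ordinal $\alpha$, each $y\in Q(Z_\alpha)$ satisfies $\ran(y)\subseteq Z_\alpha$. The identity relation is a rule, and so is each analytic subset of a rule.

The \df{product} of rules $Q_0,Q_1,\ldots$ is
\[
Q:=\{(\langle x_m\rangle,\langle y_m\rangle)\mid (x_m,y_m)\in Q_m\mbox{ for all }m\}.
\]
It is analytic and $Q(A)=\{\langle y_m\rangle\mid y_m\in Q_m(A)\mbox{ for all }m\}$, so it is a rule. Note that $w_i(\langle y_m\rangle)\leq w_i(y_k)$ for each $k$.

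\medskip\noindent
\emph{Bases.}
Call a family of sets \df{countably directed} if the intersection of any countably many members includes a member. A \df{base} is a non-empty countably directed family of non-empty analytic subsets of $C$. For instance, $\{\{\sigma\}\}$ is a base for each $\sigma\in C$.

A rule $Q$ \df{applies} to a base $\cA$ if $Q(A)\neq\emptyset$ for all $A\in\cA$. The identity applies to every base, and a product of rules that apply to $\cA$ also applies to $\cA$. For $i\in I$ put
\[
v_i(\cA):=\inf_{Q\text{ applies to }\cA}\ \ \sup_{y\in Q(M)}w_i(y).
\]
These numbers lie in $[0,1]$. Let $\delta:=\eta/2$ and fix a base $\cA$ such that for every base $\cA'$
\begin{equation}\label{eq:max}
\sum_{i\in I}v_i(\cA')<\sum_{i\in I}v_i(\cA)+\delta.
\end{equation}

Write $v_i$ for $v_i(\cA)$. Call a rule \df{low} if each of its outputs $y$ satisfies $w_i(y)<v_i+\delta$ for all $i\in I$. Taking a product of suitable rules, one for each player and listed with repetitions, we see that
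\begin{equation}\label{eq:low}
\mbox{if $v_i(\cA')<v_i+\delta$ for all $i\in I$, then some low rule applies to $\cA'$.}
\end{equation}
Call a rule \df{good} if it is low and applies to $\cA$. By (\ref{eq:low}) good rules exist. A product of good rules is good.

We say that $\sigma\in M$ \df{secures} $y\in X$ if
\[
p_i(\sigma_i,\tau_{-i})\geq v_i-\delta\quad\mbox{for all $i\in I$ and all $\tau\in\ran(y)$.}
\]
This is a Borel relation and it does not involve $\sigma_n$. For a rule $Q$ and $A\subseteq M$ put
\[
U(Q,A):=\{\sigma\in M\mid\sigma\mbox{ secures some }y\in Q(A)\}.
\]
Let $\mathcal{U}$ be the family of the sets $U(Q,A)$ with $Q$ good and $A\in\cA$. Its members are analytic.

\begin{claim}\label{cl:one}
The family $\mathcal{U}$ is countably directed and its members are non-empty.
\end{claim}
\emph{Proof.}
Given good rules $Q_m$ and sets $A_m\in\cA$, let $Q$ be the product of these rules and choose $A\in\cA$ included in all $A_m$. Whatever secures $\langle y_m\rangle$ secures each $y_m$. So $U(Q,A)\subseteq U(Q_m,A_m)$ for all $m$.

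Now let $Q$ be any good rule. For $0\leq i\leq n-1$ consider the rule
\[
Q^i:=\{(x,y)\in Q\mid w_j(y)>v_j-\delta\mbox{ for all $j$ with }1\leq j\leq i\}.
\]
We show by induction that each $Q^i$ applies to $\cA$. This holds for $Q^0=Q$. Suppose that $Q^{i-1}$ applies to $\cA$, but $Q^i(A_0)=\emptyset$ for some $A_0\in\cA$. Since $\cA$ is directed, the rule
\[
\{(x,y)\in Q^{i-1}\mid\ran(x)\subseteq A_0\}
\]
applies to $\cA$. All its outputs satisfy $w_i(y)\leq v_i-\delta$, which contradicts the definition of $v_i$.

So for each $A\in\cA$ some $y\in Q(A)$ has $w_i(y)>v_i-\delta$ for all $i\in I$. By the Minimax Lemma \ref{lem:minimax}, applied to each player in $I$, some $\sigma$ secures $y$.
\HB

\medskip

Next we deal with player $n$. Let $b$ be the infimum of the numbers $\sup_{\sigma\in U}p_n(\sigma)$, where $U\in\mathcal{U}$. By countable directedness it is attained at some $U^*\in\mathcal{U}$. Consider the analytic set
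\[
D:=\{\sigma\in U^*\mid p_n(\sigma)>b-\eta\}.
\]
It meets each $U\in\mathcal{U}$, because $U\cap U^*$ includes a member of $\mathcal{U}$. Membership in $U^*$ does not depend on $\sigma_n$, so $V_n(\sigma_{-n})\leq b$ for all $\sigma\in U^*$. Hence for $\sigma\in D$ the strategy $\sigma_n$ is an $\eta$-best response to $\sigma_{-n}$.

For a rule $Q$ and $A\subseteq M$ put $F(Q,A):=D\cap U(Q,A)$. This set is monotonic in $A$. Further,
\begin{equation}\label{eq:step}
F(Q,Z_\alpha)\subseteq Z_{\alpha+1}\quad\mbox{for each low rule $Q$ and each $\alpha$.}
\end{equation}
Indeed, let $\sigma\in D$ secure $y\in Q(Z_\alpha)$ and let $i\in I$. Some $\ran(y)$-belief $\mu$ has $V_i(\mu)<v_i+\delta$, while $p_i(\sigma_i,\mu)\geq v_i-\delta$. So $\sigma_i$ is an $\eta$-best response to $\mu$, and $\mu$ is a $Z_\alpha$-belief because $Q$ is a rule.

By (\ref{eq:step}) with $\alpha=0$ and by Claim \ref{cl:one} the family
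\[
\cA':=\{F(Q,A)\mid Q\mbox{ is good and }A\in\cA\}
\]
is a base.

\begin{claim}\label{cl:two}
There is a low rule $P$ such that $F(P,E)\in\cA'$ for all $E\in\cA'$.
\end{claim}
\emph{Proof.}
Let $P$ be any rule that applies to $\cA'$ and let $Q$ be a good rule. Define $P*Q$ as the set of pairs $(\langle x_m\rangle,z)$ for which there are $u\in X$ and $y_0,y_1,\ldots\in X$ such that $(u,z)\in P$ and for all $m$
\[
(x_m,y_m)\in Q,\qquad u(m)\in D,\qquad u(m)\mbox{ secures }y_m.
\]
This set is analytic, each of its outputs is an output of $P$, and for every $A\subseteq M$
\begin{equation}\label{eq:comp}
(P*Q)(A)=P(F(Q,A)).
\end{equation}
By (\ref{eq:step}) we have $F(Q,Z_\alpha)\subseteq Z_\alpha$, so (\ref{eq:comp}) shows that $P*Q$ is a rule. For $A\in\cA$ we have $F(Q,A)\in\cA'$, so (\ref{eq:comp}) also shows that $P*Q$ applies to $\cA$.

As $P$ was arbitrary, it follows that $v_i\leq v_i(\cA')$ for all $i\in I$. Together with (\ref{eq:max}) this gives $v_i(\cA')<v_i+\delta$ for all $i\in I$. So by (\ref{eq:low}) we can choose $P$ to be low. Then $P*Q$ is good for each good $Q$, and by (\ref{eq:comp})
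\[
F(P,F(Q,A))=F(P*Q,A)\in\cA'
\]
for all $A\in\cA$.
\HB

\medskip\noindent
\emph{The contradiction.}
Fix such a rule $P$ and a set $E_0\in\cA'$. For $u,u'\in X$ write $u\prec u'$ when
\[
\ran(u)\subseteq E_0\quad\mbox{and}\quad\ran(u')\subseteq E_0\cap F(P,\ran(u)).
\]
This relation is analytic, since $E_0$, $D$ and $P$ are analytic, while securing and the condition $\ran(x)\subseteq\ran(u)$ are Borel.

It is also well-founded. The sequence $(Z_\alpha)$ decreases from $C$ to the empty set and is continuous at the limit ordinals. So for each $u$ with $\ran(u)\subseteq E_0$ there is a largest ordinal $h(u)$ with $\ran(u)\subseteq Z_{h(u)}$. By (\ref{eq:step}), $u\prec u'$ implies $h(u)<h(u')$.

On the other hand, for each countable ordinal $\alpha$ we can find $E_\alpha\in\cA'$, included in $E_0$, such that each $u$ with $\ran(u)\subseteq E_\alpha$ has $\prec$-rank at least $\alpha$. For $\alpha=0$ there is nothing to prove. For a countable limit ordinal take a member of $\cA'$ included in all the earlier sets.

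Given $E_\alpha$, use Claim \ref{cl:two} to choose $E_{\alpha+1}\in\cA'$ included in $E_0\cap F(P,E_\alpha)$. Suppose $\ran(u')\subseteq E_{\alpha+1}$. For each $m$ there is $u_m\in X$ with $\ran(u_m)\subseteq E_\alpha$ and $u'(m)\in F(P,\ran(u_m))$. Then $u:=\langle u_m\rangle$ satisfies $\ran(u)\subseteq E_\alpha$ and $u\prec u'$. So the rank of $u'$ is at least $\alpha+1$.

All the sets $E_\alpha$ are non-empty. Hence no countable ordinal bounds the ranks of $\prec$, which contradicts the Boundedness Theorem.
\HB

\section{Non-emptiness of the outcome}

It remains to return from mixed strategies to pure ones.

\bigskip

\noindent{\bf Proof of the Non-emptiness Theorem \ref{thm:main}.}
Let $K:=(K_1,\ldots,K_n)$ be $\eps$-absorbing. Put $\theta:=\min(\eps,1)/(2n)$ and $\eta:=\theta^2$. For a belief $\mu$ of player $i$ consider the Borel set
\[
E_i(\mu):=\{s_i\in T_i\mid r_i(s_i,\mu)\leq\theta\}.
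\]
We use two observations.
\begin{enumerate}
\item[(a)] If $\sigma_i$ is an $\eta$-best response to $\mu$, then $\sigma_i(E_i(\mu))\geq1-\theta$. This is Markov's inequality.

\item[(b)] Let $\mu$ be a finite convex combination of products of the opponents' mixed strategies. Let $\mu'$ result from conditioning each of these mixed strategies on a Borel set to which it gives probability at least $1-\theta$. Each factor moves by at most $\theta$ in total variation, so $d(\mu,\mu')\leq(n-1)\theta$. By (\ref{eq:tv}) each $s_i\in E_i(\mu)$ has $r_i(s_i,\mu')\leq(2n-1)\theta\leq\eps$.
\end{enumerate}

Say that a mixed strategy of player $j$ is \emph{near} $K$ if it gives probability at least $1-\theta$ to some Borel subset of $K_j$. If all mixed strategies occurring in $\mu$ are near $K$, then $\mu'$ in (b) can be chosen to be a belief in $K$. Since $K$ is $\eps$-absorbing, we then have $E_i(\mu)\subseteq K_i$, and by (a) each $\eta$-best response to $\mu$ is near $K$.

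Let $C$ be the set of those $\sigma\in M$ all of whose components are near $K$. It is non-empty, since $K$ is non-degenerate. Applying the preceding remark first to the players in $I$ and then to player $n$ we get $J(C)\subseteq C$. So the Self-justification Lemma \ref{lem:self} yields a non-empty countable set $Z\subseteq C$ with $Z\subseteq J(Z)$.

For each $\sigma\in Z$ and each player $i$ fix a $Z$-belief
\[
\mu_i^\sigma=\sum_{\tau\in Z}\lambda_i^\sigma(\tau)\,\tau_{-i}
\]
to which $\sigma_i$ is an $\eta$-best response. For $i=n$ take $\sigma_{-n}$. Let $\hat\sigma_i$ be $\sigma_i$ conditioned on $E_i(\mu_i^\sigma)$, which is possible by (a), and put
\[
\hat\mu_i^\sigma:=\sum_{\tau\in Z}\lambda_i^\sigma(\tau)\,\hat\tau_{-i},\qquad S_i:=\bigcup_{\sigma\in Z}E_i(\mu_i^\sigma).
\]
Each $S_i$ is a non-empty Borel subset of $K_i$, and each $\hat\mu_i^\sigma$ is a belief in $G:=(S_1,\ldots,S_n)$. By (b) each strategy in $E_i(\mu_i^\sigma)$ is an $\eps$-best response to $\hat\mu_i^\sigma$. So $G$ is $\eps$-closed.

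The last statement follows by taking $K=H$ and using the Order Independence Theorem \ref{thm:order}.
\HB

\bigskip

The proof also provides a model of common belief in $\eps$-rationality with countably many types. Give each player one type for each $\sigma\in Z$. The type $\sigma$ of player $i$ plays $\hat\sigma_i$ and believes with probability $\lambda_i^\sigma(\tau)$ that all his opponents have the type $\tau$. Then each type plays with probability 1 an $\eps$-best response to his own belief.

The theorem applies in particular to the class of games for which order independence was established in \cite{DS02} and \cite{Apt05}, as long as the payoffs are bounded and Borel.

\begin{corollary}\label{cor:usc}
Let $H$ be a bounded Borel game with compact strategy spaces, in which each $p_i$ is upper semicontinuous in the $i$th argument. Then $R_\eps$ is non-degenerate for each $\eps>0$.
\end{corollary}

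\Proof
By Fatou's lemma each function $p_i(\cdot,\mu)$ is upper semicontinuous, so it attains its maximum on $T_i$.
\HB

\section{Variations of the assumptions}

We now show that several natural strengthenings of the Non-emptiness Theorem \ref{thm:main} are false. In the first two examples $G_k$ is the restriction in which every player has the strategies $k,k+1,\ldots$ We begin with the tolerance.

\begin{example}
Consider the game from the introduction, which is a variant of an example in \cite{Apt05}. Two players choose natural numbers, and $p_i$ equals 1 if $s_i=s_{-i}+1$ and 0 otherwise. Each belief has a most likely value, and its successor is a best response with a positive payoff. The strategy $k$ earns 0 against every belief in $G_k$. So $G_k\leadsto_0G_{k+1}$ for all $k$, and for $\eps=0$ the outcome is empty.

Give $\NN$ the compact metrizable topology in which 0 is the only limit point. Each $p_i$ is then continuous in the $i$th argument. So a positive tolerance is needed in Corollary \ref{cor:usc} as well.
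\HB
\end{example}

In \cite{Ber84} and \cite{Pea84} the opponents are believed to choose independently. Our proof uses convex combinations of such beliefs. For two players this makes no difference, but for three players it is unavoidable.

\begin{example}
Three players choose natural numbers. A player who chooses $s$ while his opponents choose $x$ and $y$ receives 1 if
\[
\min(x,y)<s\leq\max(x,y)+1,
\]
and 0 otherwise. Against any belief the expected payoff is positive for some $s$ and tends to 0 as $s$ grows. So all players have property \textbf{B}.

Suppose now that only independent beliefs are admitted. Given such a belief, let $m$ be the least number for which $x\leq m$ or $y\leq m$, taken separately, has probability at least $1/2$. Say that the first event does. By minimality $y\geq m$ has probability above $1/2$. By independence $x\leq m\leq y$ has probability above $1/4$, so the strategy $m+1$ earns more than $1/4$.

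The strategy $k$ earns 0 against every belief in $G_k$. So with independent beliefs and $\eps\leq1/4$ each $G_k$ reduces to $G_{k+1}$, and the outcome is empty.
\HB
\end{example}

The next example explains why an appeal to descriptive set theory was needed.

\begin{example}
Modify Wald's game by letting the players name countable ordinals. With the discrete metric the strategy space $\omega_1$ is complete and the payoffs are continuous. By Ulam's theorem \cite{Ula30} each probability measure defined on all subsets of $\omega_1$ is concentrated on a countable set. Any ordinal above this set is a best response and earns 1.

Once the ordinals below $\alpha$ are removed, $\alpha$ earns 0 against all remaining beliefs. So for $\eps<1$ the empty restriction is reached after $\omega_1$ steps. Hence separability cannot be dropped.
\HB
\end{example}

Finally, the conclusion cannot be strengthened to the existence of an approximate equilibrium.

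\begin{example}
Each of two players chooses a sequence in $\NN^{\NN}$. He receives 1 if his sequence exceeds that of the opponent at all but finitely many positions, and 0 otherwise. This is a bounded Borel game. Given a belief $\mu$, choose $s_i(m)$ so large that $s_{-i}(m)\geq s_i(m)$ has probability below $2^{-m}$. By the Borel--Cantelli lemma $p_i(s_i,\mu)=1$. So both players have property \textbf{B}.

However, $p_1+p_2\leq1$. Under any probability distribution on the joint strategies some player therefore expects at most $1/2$, while a best response to the marginal distribution of his opponent gives him 1. So for $\eps<1/2$ this game has no Nash, correlated or coarse correlated $\eps$-equilibrium.
\HB
\end{example}

\section{Concluding remarks}

Two difficulties with the elimination of NBR were raised in \cite{Apt05}: one has to choose between three reduction relations, and the outcome can be empty. In bounded Borel games with correlated beliefs any positive tolerance removes the first difficulty. If best responses exist, it removes the second one too. The exact procedure can still empty such a game, but then for each $\eps>0$ it must at some stage discard an $\eps$-best response to a belief that is still available.

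The same holds for strict dominance. Suppose that a mixed strategy earns more than $\eps$ above $s_i$ against each joint strategy of the opponents in $G$. Then $s_i$ is not an $\eps$-best response to any belief in $G$. So the iterated elimination of strategies dominated by more than $\eps$ leaves $R_\eps$ intact. Under the assumptions of Theorem \ref{thm:main} it never produces an empty game.

The result also bears on mechanism design, where variants of Wald's game are used to destroy unwanted solutions. Jackson \cite{Jac92} objected to such constructions and proposed, among other things, to require that best responses exist. The local form of our theorem shows what this requirement achieves for bounded Borel games. No $\eps$-absorbing part of the game can then be eliminated entirely with the tolerance $\eps>0$, however its payoffs are arranged.

\begin{thebibliography}{99}

\bibitem{Apt05}
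K.~R. Apt, Order independence and rationalizability, in \emph{Proceedings of TARK X}, 2005. arXiv:cs/0509063.

\bibitem{Apt07}
K.~R. Apt, The many faces of rationalizability, \emph{The B.E. Journal of Theoretical Economics}, 7(1), 2007. arXiv:cs/0608011.

\bibitem{Ari10}
I.~Arieli, Rationalizability in continuous games, \emph{Journal of Mathematical Economics}, 46, 2010, pp.~912--924.

\bibitem{BW91}
K.~Basu and J.~W. Weibull, Strategy subsets closed under rational behavior, \emph{Economics Letters}, 36, 1991, pp.~141--146.

\bibitem{Ber84}
B.~D. Bernheim, Rationalizable strategic behavior, \emph{Econometrica}, 52, 1984, pp.~1007--1028.

\bibitem{DDFG24}
Y.~Dagan, C.~Daskalakis, M.~Fishelson and N.~Golowich, From external to swap regret 2.0: an efficient reduction for large action spaces, in \emph{Proceedings of STOC}, 2024. arXiv:2310.19786.

\bibitem{DFM06}
E.~Dekel, D.~Fudenberg and S.~Morris, Topologies on types, \emph{Theoretical Economics}, 1, 2006, pp.~275--309.

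\bibitem{DS02}
M.~Dufwenberg and M.~Stegeman, Existence and uniqueness of maximal reductions under iterated strict dominance, \emph{Econometrica}, 70, 2002, pp.~2007--2023.

\bibitem{Eke74}
I.~Ekeland, On the variational principle, \emph{Journal of Mathematical Analysis and Applications}, 47, 1974, pp.~324--353.

\bibitem{Han57}
J.~Hannan, Approximation to Bayes risk in repeated play, in \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957, pp.~97--139.

\bibitem{Jac92}
M.~O. Jackson, Implementation in undominated strategies: a look at bounded mechanisms, \emph{Review of Economic Studies}, 59, 1992, pp.~757--775.

\bibitem{Kec95}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KPS26}
M.~A. Khan, A.~P. Pedersen and M.~B. Stinchcombe, All games have equilibria, 2026. arXiv:2607.15452.

\bibitem{LQQ20}
X.~Luo, X.~Qian and C.~Qu, Iterated elimination procedures, \emph{Economic Theory}, 70, 2020, pp.~437--465.

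\bibitem{Pea84}
D.~G. Pearce, Rationalizable strategic behavior and the problem of perfection, \emph{Econometrica}, 52, 1984, pp.~1029--1050.

\bibitem{Ren99}
P.~J. Reny, On the existence of pure and mixed strategy Nash equilibria in discontinuous games, \emph{Econometrica}, 67, 1999, pp.~1029--1056.

\bibitem{Sim72}
S.~Simons, Maximinimax, minimax, and antiminimax theorems and a result of R.~C. James, \emph{Pacific Journal of Mathematics}, 40, 1972, pp.~709--718.

\bibitem{Ula30}
S.~Ulam, Zur Masstheorie in der allgemeinen Mengenlehre, \emph{Fundamenta Mathematicae}, 16, 1930, pp.~140--150.

\bibitem{Zob26}
S.~Zoble, Determinacy and epistemic game theory, 2026. arXiv:2612.41107.

\end{thebibliography}

\end{document}
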